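\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ts}{\theta^{*}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Information-Corrected Estimation: A Short Proof of the Prediction Bias Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fitted model tends to score better on its training data than on new data. Information-Corrected Estimation (ICE), due to Dixon and Ward, compensates by adding Takeuchi's trace term to the training objective. Their main theorem states that the corrected objective, at its own minimizer, estimates the out of sample loss with bias of order $n^{-3/2}$. We give a short proof based on one exact identity. Under their regularity conditions, read uniformly in the parameter, the error is an explicit variable of mean zero plus a remainder of order $n^{-3/2}$ in probability. The expected error has the same order when moments of order $5/2$ are finite. Two examples show that the statement needs these qualifications: uniformity cannot be dropped, and the exponent $5/2$ cannot be lowered.
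\end{abstract}

\section{Introduction}

The divergence of Kullback and Leibler \cite{KL} measures how well a model predicts new data, and the maximized likelihood gives an optimistic estimate of that performance. Akaike \cite{Akaike} found the leading term of the optimism for correctly specified models. Takeuchi \cite{Takeuchi} found it under misspecification, and Konishi and Kitagawa \cite{KK} treated estimators other than the maximum likelihood estimator (MLE).

Dixon and Ward \cite{DW} moved Takeuchi's correction into the fitting objective. Their proof splits the bias into three parts, introduces the optimum of a penalized population objective, and proves asymptotic normality around it. It then substitutes the limiting covariance into two expected quadratic forms and removes the resulting extra terms one at a time. We know of no other proof for this estimator.

Several related results are available. Claeskens and Hjort \cite[Chapter 2]{CH} write the optimism of the MLE as a centered average plus a quadratic form, with remainder $o_P(n^{-1})$. This is the closest precedent for our argument, and our leading term is the classical one found there. Ogasawara \cite{Oga} carries the expansions for information criteria to higher order. Kosmidis and Lunardon \cite{KoLu} use half of the empirical trace as a penalty that reduces parameter bias. Beirami et al.\ \cite{Bei}, Wilson, Kasy and Mackey \cite{WKM}, and D{\ae}hlen, Hjort and Hob{\ae}k Haff \cite{DHH} compare corrections of this kind with cross-validation.

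This paper expands only the difference between the training and test log-likelihoods, and only to first order. The error of the ICE objective is then exactly a centered variable plus three small terms. Bounding them requires no limit distribution, sandwich covariance or penalized population optimum. The theorem of \cite{DW} is false if read literally, so we also state precisely what must be amended.

\section{Preliminaries}

Let $X_1,\dots,X_n$ be independent with density $f$. Let $g(x|\theta)$ be a possibly misspecified model, with $\theta$ in a compact set $\Theta\subset\mathbb{R}^p$. Write
\[
h(x,\theta)=\log g(x|\theta),\qquad
\ell(\theta)=\frac1n\sum_{i=1}^n h(X_i,\theta),\qquad
\cL(\theta)=\E\, h(X,\theta).
\]
The MLE $\hat\theta$ maximizes $\ell$, and the quasi-true parameter $\theta_0$ maximizes $\cL$. With $\partial$ denoting differentiation in $\theta$, put
\[
I_\theta=\E[\partial h\,\partial h^\top],\qquad J_\theta=-\E[\partial^2h],
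\]
and let $\hat I_\theta,\hat J_\theta$ be the corresponding sample averages. We abbreviate $I=I_{\theta_0}$, $J=J_{\theta_0}$ and $S=\partial\ell(\theta_0)$. The norm $|\cdot|$ of an array is the Euclidean norm of its entries.

\subsection*{Two Measures of Generalization Error}

The error of an estimated loss can be bounded in probability or in the mean. Here $O_P$ always denotes boundedness in probability. In \cite{DW}, the symbol $O_p(a_n)$ is defined to mean finite variance and mean $O(a_n)$, and it is also used for the remainders of stochastic Taylor expansions. We prove one statement for each use.

\section{Information Corrected Estimation (ICE)}\label{sec:ice}

\begin{defn}[ICE objective \cite{DW}]
Let
\[
-\ell^*(\theta)=-\ell(\theta)+\frac1nT(\theta),\qquad T(\theta)=\tr(I_\theta J_\theta^{-1}).
\]
The ICE estimator $\ts$ is a measurable minimizer of $-\ell^*$ on $\Theta$, and $\ts_0$ is a minimizer of $-\cL+T/n$.
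\end{defn}

\begin{remark}
The definition presupposes that $J_\theta$ is invertible on $\Theta$. If it is not, $\Theta$ is replaced by a compact neighborhood of $\theta_0$ on which it is. The conditions below provide such a neighborhood and remain true on it.
\end{remark}

The error to be studied, and its leading term, are
\[
D=\ell^*(\ts)-\cL(\ts),\qquad
N=\ell(\theta_0)-\cL(\theta_0)+S^\top J^{-1}S-\frac1n\tr(IJ^{-1}).
\]

\subsection*{Local Behavior of the Objective}

Assume the following, for some open ball $V\subset\Theta$ centered at $\theta_0$.
\begin{enumerate}
\item[C1.] White's conditions A1--A6 hold (Section \ref{sec:white}).
\item[C2.] On $V$, the derivatives $\partial^k\cL$, $0\le k\le5$, are continuous and bounded.
\item[C3.] On $V$, each $h(x,\cdot)$ is of class $C^5$, and $\Var[\partial^k\ell(\theta)]\to0$ uniformly for $0\le k\le5$.
\end{enumerate}
These are conditions (1), (4) and (5) of \cite{DW}, with convergence on an open set understood as uniform. Their conditions (2) and (3) are not needed.

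Then there is a closed ball $U\subset V$ centered at $\theta_0$ such that:
\begin{enumerate}
\item For $k\le3$, $\partial^k\ell^*$ exists and is continuous and bounded on $U$.
\item For $k\le3$, $\Var[\partial^k\ell^*]\to0$ uniformly on $U$.
\item Almost surely, $\hat\theta$ and $\ts$ lie in $U$ for all large $n$.
\item $\sqrt n(\ts-\ts_0)$ converges in law to $\mathcal N(0,J^{-1}IJ^{-1})$.
\item $D=N+O_P(n^{-3/2})$, and $\E N=0$ for every $n$.
\end{enumerate}
To take the expectation of the remainder, let
\[
M(x)=1+\sup_{\theta\in\Theta}|h(x,\theta)|+\sum_{k=1}^3\sup_{\theta\in V}|\partial^kh(x,\theta)|.
\]
\begin{enumerate}
\item[6.] If $\E M^{5/2}<\infty$, then $D$ has finite variance and $\E|D-N|=O(n^{-3/2})$. In particular,
\[
\E[-\cL(\ts)]=\E[-\ell^*(\ts)]+O(n^{-3/2}).
\]
\end{enumerate}

Items (1--3) are proved in Lemma \ref{lem:local}, and item (4) in Theorem \ref{thm:normal}. They correspond to the items with the same numbers in \cite{DW}.

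Items (5) and (6) are proved in Theorem \ref{thm:bias}. They are the two forms of the main theorem of \cite{DW}, which is item (5) there. The first says that the bias vanishes once terms of stochastic order $n^{-3/2}$ are discarded. The second is the assertion $D=O_p(n^{-3/2})$ in the sense defined in \cite{DW}.

\begin{remark}
The term $N$ cannot be omitted from item (5). That item and the central limit theorem show that $\sqrt n\,D$ converges in law to $\mathcal N(0,\Var[h(X,\theta_0)])$.
\end{remark}

\begin{remark}
In computations, $I_\theta$ and $J_\theta$ are replaced by $\hat I_\theta$ and $\hat J_\theta$. Section \ref{sec:plugin} extends the result to that version, under moment conditions on $M$.
\end{remark}

\section{Direct Computation in Two Models}

These examples explain the form of the statement. They are not used in its proof. In both, $\Theta=[-1,1]$, $\cL(\theta)=\cL(0)-\theta^2/2$ and $J_\theta=1$, so conditions (2) and (3) of \cite{DW} hold.

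\subsection{Heavy-Tailed Model}

Fix $2<\alpha<5/2$ and let $f(x)=\frac\alpha2|x|^{-\alpha-1}$ for $|x|\ge1$, with variance $\sigma^2$. Put
\[
g(x|\theta)=\exp(\theta x-\theta^2/2-2|x|),\qquad |x|\ge1.
\]
This has mass at most $2/e$, and we spread the rest uniformly on $(-1,1)$. Conditions C1--C3 hold, and $\E M^r<\infty$ for every $r<\alpha$.

Here $T(\theta)=\sigma^2+\theta^2$, $S$ is the sample mean, and $\ts$ is the point of $[-1,1]$ nearest to $S/(1+2/n)$. Thus $S(S-\ts)$ is nonnegative, and is at least $2$ when $|S|\ge2$. Since $\E S^2=\sigma^2/n$,
\[
-\E D=\E[S(S-\ts)]+\frac1n\E[(\ts)^2]\ge2\,\Prob(|S|\ge2).
\]
Given $|X_1|,\dots,|X_n|$, the signs are independent and fair. With probability at least $1/2$, therefore, the other terms do not reduce the modulus of the largest one. Hence
\[
-\E D\ge\Prob\big(\max_i|X_i|\ge2n\big)\sim2^{-\alpha}n^{1-\alpha},
\]
which is not $O(n^{-3/2})$. So the bound on the mean does not follow from the conditions of \cite{DW}, and no exponent below $5/2$ suffices in item (6).

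\subsection{A Model with Nonuniform Variances}

Let $x=(y,w,u)$ have independent coordinates: $y$ is standard normal, $w$ is uniform on $[0,2\pi)$, and $u>0$ has density $2^{-\lceil u\rceil}$. Take a smooth $\phi\ne0$ supported in $(1,2)$, and set $b_j(\theta)=j^{-2}2^{-j}\phi(2^j\theta)$. Consider the model
\[
h(x,\theta)=-\tfrac12(y-\theta)^2+\cos\big(w-b_{\lceil u\rceil}(\theta)\big)-\lceil u\rceil\log2+\text{const}.
\]
Conditions C1 and C2 hold, since the $b_j'$ are uniformly bounded and $\sum_j2^{-j}\sup|b_j''|<\infty$. The $b_j$ have disjoint supports, so the variances in C3 tend to zero at each fixed $\theta$. However,
\[
T(\theta)=1+\theta^2+\tfrac12\sum_{j\ge1}2^{-j}j^{-4}\phi'(2^j\theta)^2
\]
has an unbounded second derivative near $0$. Thus item (1) already fails if C3 is read pointwise.

\section{Conclusions}

The prediction bias theorem for ICE follows from identity \eqref{eq:identity} below and the equation $\E[SS^\top]=I/n$. The penalty moves the estimator too little to affect the leading optimism $S^\top J^{-1}S$, and it subtracts the mean of that optimism. The expansion in probability needs only the conditions of \cite{DW}, read uniformly. The bound on the mean needs a further moment condition, for which $5/2$ is the best exponent.

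\appendix

\section{Proofs}

We translate the parameter so that $\theta_0=0$, and write $\delta=n^{-1/2}$. Throughout, $n$ is large. The constants $C$, and those implied by $O(\cdot)$, depend on neither $n$ nor the sample. A bar denotes a sample average.

\subsection{White's Regularity Conditions}\label{sec:white}

The conditions of \cite{White} are as follows.
\begin{itemize}
\item[A1:] The observations are independent with common density $f$.
\item[A2:] $\Theta$ is compact, and $g$ is measurable in $x$ and continuous in $\theta$.
\item[A3:] $\E\log f(X)$ exists, $\sup_\Theta|h|$ is integrable, and $\theta_0$ is the only maximizer of $\cL$.
\item[A4:] $\partial h$ is measurable in $x$ and continuously differentiable in $\theta$.
\item[A5:] $\sup_\Theta|\partial h|^2$ and $\sup_\Theta|\partial^2h|$ are integrable.
\item[A6:] $\theta_0$ is interior to $\Theta$, $I$ is nonsingular, and $J_\theta$ has constant rank near $\theta_0$.
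\end{itemize}
Under these conditions $J$ is positive definite \cite[Theorem 3.1]{White}. By dominated convergence, $I_\theta$ and $J_\theta$ are continuous, so $T$ is bounded on $\Theta$. Also $\cL$ may be differentiated twice under the expectation on $V$. In particular,
\begin{equation}\label{eq:basic}
\partial^2\cL(\theta)=-J_\theta,\qquad \E S=0,\qquad \E[SS^\top]=I/n.
\end{equation}

\subsection{Proof of Finite Variance and Localization}

\begin{lemma}[Finite variance and localization]\label{lem:local}
Under C1--C3, items (1--3) hold for some ball $U$. Moreover, there are $c>0$ and an integrable vector $Y(x)$ such that, on the event $G=\{|\bar Y-\E Y|\le c\}$, we have $\ts\in U$ and
\begin{equation}\label{eq:local}
|\partial\ell(\ts)|\le C\delta^2,\qquad
|\ts-v|\le C|\partial\ell(\ts)-\partial\ell(v)|\quad\text{for all }v\in U.
\end{equation}
Almost surely, $G$ occurs for all large $n$.
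\end{lemma}

\begin{proof}
On any closed ball in $V$, the entries of $\partial^kh(X,\theta)$, $k\le5$, have bounded variances by C3. Their medians are bounded too, because their supremum over the ball is finite for each $x$. A mean is within one standard deviation of a median, so these entries are bounded in $L^2$. Taylor's formula with integral remainder now shows that $\theta\mapsto\partial h(X,\theta)$ is a $C^3$ map into $L^2$. Hence $I_\theta$ is $C^3$ on $V$. So is $J_\theta$ by C2, and therefore so is $T$. As $T$ is not random, items (1) and (2) follow.

For the rest we use Wald's covering argument \cite{Wald}. Let $4\lambda$ be the least eigenvalue of $J$. By dominated convergence, we can choose $U$ so that
\[
w_0(x)=\sup_{\theta\in U}|\partial^2h(x,\theta)-\partial^2h(x,0)|
\]
has mean at most $\lambda$. By A3, dominated convergence and compactness, $\Theta\setminus\operatorname{int}U$ is covered by finitely many relatively open sets $B_1,\dots,B_m$ for which
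\[
w_j(x)=\sup_{\theta\in B_j}h(x,\theta)-h(x,0)
\]
has negative mean. Choose $0<c\le\lambda$ with $\E w_j\le-2c$ for $j\ge1$, and let
\[
Y=\big(\partial h(\cdot,0),\ \partial^2h(\cdot,0),\ w_0,\dots,w_m\big).
\]
On $G$ we then have
\begin{equation}\label{eq:concave}
\hat J_\theta\succeq\lambda\,\mathrm{Id}\ \text{ on }U,\qquad
\ell\le\ell(0)-c\ \text{ on }\Theta\setminus\operatorname{int}U.
\end{equation}
Since $T$ is bounded, the second inequality puts $\hat\theta$ and $\ts$ in $\operatorname{int}U$. Therefore $\partial\ell(\ts)=\partial T(\ts)/n$, which gives the first bound in \eqref{eq:local}. Strong concavity of $\ell$ on $U$ gives the second. The strong law of large numbers gives the last assertion, and with it item (3).
\end{proof}

\subsection{Proof of Linearization and Asymptotic Normality}

Define the remainder of the first order expansion of $\ell-\cL$ by
\[
R(\theta)=(\ell-\cL)(\theta)-(\ell-\cL)(0)-S^\top\theta.
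\]
By C2 and \eqref{eq:basic}, for $\theta\in U$,
\begin{equation}\label{eq:score}
\partial\ell(\theta)=S-J\theta+\partial R(\theta)+O(|\theta|^2).
\end{equation}

\begin{theorem}[Linearization and asymptotic normality]\label{thm:normal}
Under C1--C3,
\begin{equation}\label{eq:linear}
\ts=J^{-1}S+O_P(\delta^2),\qquad R(\ts)=O_P(\delta^3),
\end{equation}
and item (4) holds.
\end{theorem}

\begin{proof}
Condition C3 controls $R$ at fixed points. To pass to a random point, we use each half of the sample to spread out the point at which the other half is evaluated.

Split the indices into two sets, each of size at least $n/3$. Let $A$ be either set, and let $R_A$ be the part of the average $R$ contributed by $A$. Then $\partial^2R_A(\theta)$ is centered with variance at most $C/n$, while $R_A$ and $\partial R_A$ vanish at $0$. Integrating along a segment gives
\[
\E|\partial^kR_A(\theta)|\le C\delta|\theta|^{2-k},\qquad k=0,1,\quad\theta\in U.
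\]

Next we use the Fourier smoothing behind Esseen's concentration bound \cite{Esseen}. The scores $s_i=\partial h(X_i,0)$ have nonsingular covariance. So, for some $a>0$, their characteristic function has modulus at most $e^{-a|t|^2}$ on $|t|\le a$. Take $\xi$ independent of the data, with characteristic function vanishing outside that ball; a product of Fej\'er densities will do. Put
\[
v=J^{-1}(S+\xi/n)=O_P(\delta).
\]
By Fourier inversion, $\xi+\sum_{i\notin A}s_i$ has density at most $\int e^{-an|t|^2/3}\,dt=Cn^{-p/2}$. Rescaling by $(nJ)^{-1}$ shows that, given the observations in $A$, the density of $v$ is at most $C\delta^{-p}$. For each fixed $b>0$, therefore,
\[
\E\big[|\partial^kR_A(v)|\,;\,|v|\le b\delta\big]
\le C\delta^{-p}\int_{|\theta|\le b\delta}\E|\partial^kR_A(\theta)|\,d\theta
\le C_b\,\delta^{3-k}.
\]
Markov's inequality, applied to both halves, gives $R(v)=O_P(\delta^3)$ and $\partial R(v)=O_P(\delta^2)$.

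Now \eqref{eq:score} gives $\partial\ell(v)=O_P(\delta^2)$, and \eqref{eq:local} gives $\ts-v=O_P(\delta^2)$. Since $\sup_U|\partial^2R|=O_P(1)$ by A5, we also get $R(\ts)=R(v)+O_P(\delta^4)$. This proves \eqref{eq:linear}.

Finally, \eqref{eq:concave} also holds with $J_\theta,\cL$ in place of $\hat J_\theta,\ell$. The argument for \eqref{eq:local} then yields $|\ts_0|\le C\delta^2$. Item (4) follows from \eqref{eq:linear} and the central limit theorem for $S$.
\end{proof}

\begin{remark}
The covariance in \cite{DW} is written with the sample versions of $I$ and $J$ for $h-T/n$, evaluated at $\ts_0$. These converge almost surely to $I$ and $J$, so the two statements agree. Indeed $\ts_0\to0$, the derivatives of $T/n$ are $O(1/n)$, and sample averages of continuous, integrably dominated functions converge uniformly on compact sets \cite[Theorem 2]{Jennrich}.
\end{remark}

\subsection{Proof of the Order of the Prediction Bias}

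\begin{theorem}[Prediction bias under ICE]\label{thm:bias}
Under C1--C3, $\E N=0$ and $D=N+O_P(n^{-3/2})$. If also $\E M^{5/2}<\infty$, then $D$ has finite variance and $\E|D-N|=O(n^{-3/2})$.
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, $\E[S^\top J^{-1}S]=\tr(IJ^{-1})/n$, so $\E N=0$. The definitions of $D$, $N$ and $R$ give the exact identity
\begin{equation}\label{eq:identity}
D-N=S^\top(\ts-J^{-1}S)+R(\ts)-\frac{T(\ts)-T(0)}{n}.
\end{equation}
Since $S=O_P(\delta)$ and $T$ is Lipschitz on $U$, each term is $O_P(\delta^3)$ by \eqref{eq:linear}. This proves the first assertion.

The second assertion does not use Theorem \ref{thm:normal}. The variance is finite because $|D|\le C\bar M$. Append $M$ to the vector $Y$, which only shrinks $G$. Every coordinate of $Y$ is at most $2M$ in modulus. Put
\[
\Delta=|\bar Y-\E Y|+\delta,\qquad\Phi(t)=\min(t^2,|t|^3),
\]
so that $|S|\le\Delta$ and $|\partial^2R(0)|\le\Delta$.

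On $G$, both $\Delta$ and $\bar M$ are bounded, so $|\partial^3R|\le C$ on $U$. Taking $v=0$ in \eqref{eq:local} gives $|\ts|\le C\Delta$. By Taylor's formula, $|R(\ts)|\le C\Delta^3$ and $|\partial R(\ts)|\le C\Delta^2$. Then \eqref{eq:score} gives $|\ts-J^{-1}S|\le C\Delta^2$. So each term in \eqref{eq:identity} is $O(\Delta^3)$.

Off $G$ we have $\Delta>c$, and the definitions give $|D|+|N|\le C(\bar M+|S|^2)\le C\Delta^2$. Thus, for every sample,
\begin{equation}\label{eq:path}
|D-N|\le C\,\Phi(\Delta).
\end{equation}

Since $\Phi(s+t)\le8\Phi(s)+8\Phi(t)$ and $\Phi(\delta)=\delta^3$, it remains to bound $\E\Phi(W)$ for one coordinate $W$ of $\bar Y-\E Y$. The bound is of Rosenthal--Burkholder type \cite{Burk}, and we prove it directly. Let $\Psi(0)=\Psi'(0)=0$ and $\Psi''(t)=\min(1,|t|)$. Then $\Phi\le6\Psi$, and, as $\min(1,|y|)\le|y|^{1/2}$,
\[
\Psi(w+y)\le\Psi(w)+\Psi'(w)y+|w|y^2+|y|^{5/2}.
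\]
Write $W=y_1+\dots+y_n$ with independent centered terms, and add them one at a time. The linear terms have mean zero, and each partial sum has mean modulus at most $(\E W^2)^{1/2}$. Hence
\[
\E\Psi(W)\le(\E W^2)^{3/2}+n\,\E|y_1|^{5/2}=O(n^{-3/2}).\qedhere
\]
\end{proof}

\subsection{Extension to the Empirical Trace}\label{sec:plugin}

The empirical trace may be undefined on some samples, so a convention is needed. Let $\hat T(\theta)=\min\{n,\tr(\hat I_\theta\hat J_\theta^{-1})\}$ when $\hat J_\theta$ is positive definite, and $\hat T(\theta)=n$ otherwise. Define $\ell^*$, $\ts$ and $D$ using $\hat T$, with $\ts$ any fixed point of $\Theta$ if the optimum is not attained. In $N$, replace $I$ by $\hat I_{\theta_0}$, which preserves $\E N=0$.

\begin{theorem}[Empirical trace]
Assume C1--C3. If $\E M^2<\infty$, then items (3--5) hold for this estimator, with item (4) centered at $\theta_0$. If $\E M^{5/2}<\infty$, then so does item (6).
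\end{theorem}

\begin{proof}
Put $a_i=M(X_i)/n$ and $q=(\sum_ia_i^2)^{1/2}\ge\delta$, and replace $\delta$ by $q$ in $\Delta$. On $G$, the matrices $\hat J_\theta^{-1}$ and their first derivatives are bounded on $U$, while $\hat I_\theta/n$ and its first derivatives are $O(q^2)$. So $\tr(\hat I_\theta\hat J_\theta^{-1})/n$ and its gradient are $O(\Delta^2)$ on $U$.

Shrink $G$ to $\{\Delta\le c'\}$, with $c'\le c$ so small that this penalty is below $\min(1,c)$ on $U$. Since $\hat T\ge0$, \eqref{eq:concave} shows that the optimum is attained, and only in $\operatorname{int}U$. Thus \eqref{eq:local} holds with $\Delta^2$ in place of $\delta^2$, so $|\ts|\le C\Delta$ and
\[
\frac1n\big|\hat T(\ts)-\tr(\hat I_0J^{-1})\big|
\le C\Delta^2\big(|\ts|+|\hat J_0-J|\big)\le C\Delta^3.
\]
Off $G$ the penalty is at most $1$. The proof of \eqref{eq:path} now applies unchanged, and again gives $|\ts-J^{-1}S|\le C\Delta^2$ on $G$.

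If $\E M^2<\infty$, then $\Delta\to0$ almost surely and $\Delta=O_P(\delta)$, which gives items (3--5). For item (6) we need only one more bound. Since $\min(1,q)\le a_i^{1/2}+(\sum_{j\ne i}a_j^2)^{1/2}$ for each $i$, independence gives
\[
\E\Phi(q)=\sum_i\E\big[a_i^2\min(1,q)\big]
\le n\,\E a_1^{5/2}+(\E q^2)^{3/2}=O(n^{-3/2}).\qedhere
\]
\end{proof}

\end{document}
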